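# FROM THE MAX-MARGIN LOSS TO MAXIMUM LIKELIHOOD: A SHARP THRESHOLD FOR STRUCTURED CLASSIFICATION WITH THE k-BEST LOSS

Claude

*Autonomous unpublished manuscript*

We determine what a structured SVM learns when it is charged for the $k$ largest hinge losses inside an example. For a long labeled sequence, the minimizer of the sum of all hinge losses is, up to scale, asymptotically equivalent to the maximum likelihood estimator of a conditional random field (CRF). It is therefore statistically efficient when that model is correct. The equivalence holds as soon as $k$ reaches $e=2.718\ldots$ times the rank of the true labeling under the fitted CRF, and the constant $e$ cannot be lowered. For exponentially smaller $k$, the estimator converges to a softmax-margin solution or to a max-margin solution. We also prove a finite-sample form of the equivalence for an arbitrary corpus treated as one example, with no assumption on the distribution or the dimension.

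**Keywords:** structured classification, support vector machines, conditional random fields, $k$-best loss, statistical efficiency.

## 1. Introduction

Linear structured classifiers are commonly trained in one of two ways. Conditional random fields (Lafferty *et al.*, 2001) maximize the likelihood. Structured support vector machines (Taskar *et al.*, 2004; Tsochantaridis *et al.*, 2005) minimize the largest hinge loss over the output structures. The first method is efficient in a correct model. The second may fail to find the best classifier even from unlimited data (Liu, 2007; Nowak-Vila *et al.*, 2022; Fei and Luo, 2026).

One natural response is to use more structures from each example. The $k$-best MIRA (McDonald *et al.*, 2005) does so in its updates, and Pillutla *et al.* (2018) use the top structures to smooth the objective. Mančev and Todorović (2014) introduced a sub-gradient method for the average of all hinge losses inside an example and for the average of the $k$ largest ones. The former extends the loss of Weston and Watkins (1998), and a multiclass form of the latter was studied by Lapin *et al.* (2015). Mančev and Todorović aimed to extract more information from each example. Their guarantee matches the one for a single structure, and in their experiments the benefit of a larger $k$ disappeared at convergence. This leaves open how much information the additional structures carry, and how many are needed to obtain it.

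The known statistical results give little reason to expect a gain. The Weston–Watkins loss is itself inconsistent (Liu, 2007; Tewari and Bartlett, 2007). Consistent margin methods for structured outputs use a different construction, such as the max-min loss (Nowak-Vila *et al.*, 2020). The known links between SVMs and CRFs put the log loss into the objective from the start, by adding a cost to it (Gimpel and Smith, 2010), by varying a temperature (Hazan and Urtasun, 2010; Pletscher *et al.*, 2010), or by mixing the two losses (Shi *et al.*, 2010).

In this paper we show that hinge losses alone recover all the Fisher information in an example, and we find the number of them that this takes. Consider a sequence of length $T$. Let $R_T$ be the rank of the true labeling under the fitted CRF. It grows as $e^{HT+o(T)}$, where $H$ is the optimal log loss per token. There is a second constant $0\le H_\infty<H$ such that, up to scale, the estimator behaves as follows.

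| Number of structures | Behavior of the estimator |
|---|---|
| $\log k\le (H_\infty+o(1))T$ | tends to the max-margin solutions |
| $\log k\sim\rho T$ with $H_\infty<\rho<H$ | tends to a softmax-margin solution determined by $\rho$ |
| $k=e^{1-\delta}R_T$ with $\delta=o(T)$ bounded away from zero | maximum likelihood plus an explicit shift of order $\sqrt{\delta/T}$ |
| $k\ge(e-o(1))R_T$ | maximum likelihood up to $o(T^{-1/2})$ |

To our knowledge, this is new even for binary classification. The usual SVM loss is the maximum of $\sum_{t\in S}(1-y_t\mathbf w^{\mathsf T}x_t)$ over the subsets $S$ of the sample. If the maximum is replaced by the sum of the positive parts, the classifier becomes asymptotically equivalent to logistic regression.

The closest ideas come from information theory. The exponential growth rate of the rank of a sequence is studied under the name of guesswork (Arıkan, 1996). Salamatian *et al.* (2019) express it through tilted distributions when the ranking uses a fixed, mismatched model. Hutter (2007) proposed the rank of the observed labels as a criterion for model selection. Growth rates do not decide efficiency, for which the loss must be known within a factor $1+o(1)$ at parameters that depend on the data. We obtain this precision by the tilting method of Bahadur and Rao (1960).

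Section 2 fixes the notation, and Section 3 defines the estimators. Section 4 contains the theorems and their proofs. Section 5 discusses computation, Section 6 shows on an example that the thresholds are exact, and Section 7 concludes.

## 2. Problem definition

An example consists of an input $\boldsymbol x$, a finite set $\mathscr Y$ of at least two structures, and a true structure $\boldsymbol y^*\in\mathscr Y$. Given a feature vector $\mathbf F(\boldsymbol x,\boldsymbol y)\in\mathbb R^d$, put $\Delta\mathbf F(\boldsymbol y)=\mathbf F(\boldsymbol x,\boldsymbol y^*)-\mathbf F(\boldsymbol x,\boldsymbol y)$. The cost satisfies $L(\boldsymbol y^*)=0$ and $L(\boldsymbol y)\ge1$ for $\boldsymbol y\neq\boldsymbol y^*$. The *hinge loss* of $\boldsymbol y$ is the positive part of

$$V_{\mathbf w}(\boldsymbol y)=L(\boldsymbol y)-\mathbf w^{\mathsf T}\Delta\mathbf F(\boldsymbol y).$$

The *rank* of the true structure is

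$$R(\mathbf w)=\big|\{\boldsymbol y\in\mathscr Y:\mathbf w^{\mathsf T}\Delta\mathbf F(\boldsymbol y)\le0\}\big|.$$

We consider two kinds of large examples.

A *pooled corpus* is formed from $N$ arbitrary examples with output sets $\mathscr Y_1,\dots,\mathscr Y_N$. Its output set is $\mathscr Y=\mathscr Y_1\times\dots\times\mathscr Y_N$, and the features and costs are summed over the components. For the max-margin loss this is the one-slack formulation of Joachims *et al.* (2009). Pooling does not change the total max-margin loss or the total log loss, but it does change the sum of hinge losses.

A *long sequence* is cut from a stationary ergodic process $(x_t,y_t^*)_{t\in\mathbb Z}$ with $K\ge2$ possible labels. Here $\mathscr Y$ consists of all $K^T$ labelings of positions $1,\dots,T$, the cost is the Hamming distance to $\boldsymbol y^*$, and

$$\mathbf F(\boldsymbol x,\boldsymbol y)=\sum_{t=1}^{T+1}\boldsymbol f(y_{t-1},y_t,x_t),\qquad y_0=y_0^*,\quad y_{T+1}=y^*_{T+1}.$$

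The function $\boldsymbol f$ is fixed, measurable and bounded. This setting includes a pooled corpus of i.i.d. examples with a common finite output set: each example is one position, and $\boldsymbol f$ ignores the previous label.

## 3. Structured estimators

**3.1. Estimators with hinge losses.** For $1\le k\le|\mathscr Y|$, let $A_k(\mathbf w)$ be the sum of the $k$ largest hinge losses, and write $A=A_{|\mathscr Y|}$. In the terminology of Mančev and Todorović (2014), $A_1$ is the max-margin loss, $A_k/k$ is the $k$-best loss, and $A/(|\mathscr Y|-1)$ is the averaged sum (AS) loss.

Fix $\lambda\ge0$. A *$k$-best estimator* is any minimizer $\widehat{\mathbf w}$ of

$$\frac\lambda2\|\mathbf w\|^2+A_k(\mathbf w). \tag{1}$$

For $k=|\mathscr Y|$ we call it an *AS estimator*. A minimizer exists because $A_k$ is non-negative, convex and piecewise linear. In (1) the price of a slack variable does not depend on $k$, so in the averaged form the regularization parameter is $\lambda/k$.

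We will use the standard representation (Ogryczak and Tamir, 2003)

$$A_k(\mathbf w)=\min_{\tau\ge0}M(\mathbf w,\tau),\qquad M(\mathbf w,\tau)=k\tau+\sum_{\boldsymbol y}\big(V_{\mathbf w}(\boldsymbol y)-\tau\big)_+ . \tag{2}$$

**3.2. Estimators with the log loss.** Put $\mathbf G(\boldsymbol y)=(-\Delta\mathbf F(\boldsymbol y),L(\boldsymbol y))\in\mathbb R^{d+1}$, so that $V_{\mathbf w}=(\mathbf w,1)^{\mathsf T}\mathbf G$. For $\mathbf z=(\mathbf u,\theta)$ define

$$\Phi(\mathbf z)=\log\sum_{\boldsymbol y}e^{\mathbf z^{\mathsf T}\mathbf G(\boldsymbol y)},\qquad P_{\mathbf z}(\boldsymbol y)=e^{\mathbf z^{\mathsf T}\mathbf G(\boldsymbol y)-\Phi(\mathbf z)}.$$

The derivatives of $\Phi$ are the cumulants of $\mathbf G$ under $P_{\mathbf z}$.

The distribution $P_{(\mathbf u,0)}$ is the CRF with parameters $\mathbf u$, and $\Phi(\mathbf u,0)$ is its negative log-likelihood. The minimizer $\widehat{\mathbf u}$ of $\Phi(\cdot,0)$ is the *maximum likelihood estimator*. For $\theta>0$, the function $\Phi(\cdot,\theta)$ is the *softmax-margin loss* with cost $\theta L$, and it is at least $\Phi(\cdot,0)$.

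## 4. Theoretical analysis

**4.1. A bound for arbitrary data.** We begin with a pooled corpus. Let $m=\sum_n|\mathscr Y_n|$ and $L_{\max}=\max_{\boldsymbol y}L(\boldsymbol y)$.

**Lemma 1.** *For every $\mathbf w$ there is $\beta\ge0$ such that $e^{\Phi(\beta\mathbf w,0)}\le4mR(\mathbf w)$.*

*Proof.* Let $B$ be the set counted by $R(\mathbf w)$, and let $P_\beta=P_{(\beta\mathbf w,0)}$, which is a product measure. If $P_0(B)\ge1/2$, take $\beta=0$. Otherwise choose $\beta$ with $P_\beta(B)=1/2$. This is possible because $P_\beta(B)\to1$ as $\beta\to\infty$.

Draw two independent structures from $P_\beta$. Let $Y^n$ take its first $n$ components from the second structure and the others from the first. Each $Y^n$ has law $P_\beta$. With probability $1/4$ we have $Y^0\in B$ and $Y^N\notin B$, and then $Y^{n-1}\in B$ and $Y^n\notin B$ for some $n$.

There are at most $m|B|$ triples $(n,\boldsymbol y,\boldsymbol y')$ in which $\boldsymbol y\in B$ and $\boldsymbol y'\notin B$ differ only in component $n$. For each of them, the event $\{Y^{n-1}=\boldsymbol y,\ Y^n=\boldsymbol y'\}$ has probability at most $P_\beta(\boldsymbol y')\le e^{-\Phi(\beta\mathbf w,0)}$. The union bound gives the claim. ■

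**Theorem 1.** *Consider any pooled corpus and any $\mathbf u\in\mathbb R^d$, and put*

$$U=L_{\max}e^{\Phi(\mathbf u,0)}+\frac\lambda2L_{\max}^2\|\mathbf u\|^2 .$$

*If $k\ge U$ or $k=|\mathscr Y|$, then for every $k$-best estimator there is $\beta\ge0$ with $\Phi(\beta\widehat{\mathbf w},0)\le\log(4mU)$. In particular, for $\lambda=0$ every AS estimator satisfies*

$$\inf_{\beta\ge0}\Phi(\beta\widehat{\mathbf w},0)\le\inf_{\mathbf u}\Phi(\mathbf u,0)+\log(4mL_{\max}). \tag{3}$$

*Proof.* At $\mathbf w=L_{\max}\mathbf u$, the hinge loss of $\boldsymbol y\ne\boldsymbol y^*$ is at most

$$L_{\max}\big(1-\mathbf u^{\mathsf T}\Delta\mathbf F(\boldsymbol y)\big)_+\le L_{\max}e^{-\mathbf u^{\mathsf T}\Delta\mathbf F(\boldsymbol y)}.$$

Summing over $\boldsymbol y\ne\boldsymbol y^*$ and using the optimality of $\widehat{\mathbf w}$, we get $A_k(\widehat{\mathbf w})\le U-1$.

Every incorrect structure counted by $R(\widehat{\mathbf w})$ has hinge loss at least one, so $A_k(\widehat{\mathbf w})\ge\min\{k,R(\widehat{\mathbf w})-1\}$. Under either condition on $k$ it follows that $R(\widehat{\mathbf w})\le U$. Now apply Lemma 1. ■

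For $N$ sentences of length at most $T$, with $K$ labels and the Hamming cost, the last term in (3) is at most $T\log K+\log(4N^2T)$. This is the total gap for the whole corpus, whatever the number of features.

**4.2. Counting the structures of a long sequence.** From now on the example is a long sequence, we write $\Phi_T$ for $\Phi$, and $T\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $T$.

**Lemma 2.** *The derivatives of $\Phi_T$ of order at most three are $O(T)$ on compact sets, uniformly in the data. There is a deterministic convex $C^2$ function $\varphi$ such that, almost surely, $\Phi_T/T\to\varphi$ locally uniformly, together with the first two derivatives.*

*Proof.* Let $\mathbf z$ range over a compact set. Changing one label changes $\mathbf z^{\mathsf T}\mathbf G$ by $O(1)$. Hence $P_{\mathbf z}$ is a Markov chain whose transition probabilities are all at least $c$. By Doeblin's coupling, the covariance of a bounded function of the labels up to position $s$ and a bounded function of the labels from position $t>s$ onward is $O((1-c)^{t-s})$.

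The vector $\mathbf G$ is a sum of $T+1$ bounded terms, each depending on two adjacent labels. The joint central moment of two or three terms is exponentially small in the largest gap between consecutive positions, as one sees by splitting the product at that gap. Summing over the positions gives the bound $O(T)$.

Cutting a sequence into two sequences changes $\mathbf G$, and hence $\Phi_T(\mathbf z)$, by $O(1)$. The subadditive ergodic theorem (Kingman, 1968), applied to $\Phi_T(\mathbf z)+C$, shows that $\Phi_T(\mathbf z)/T$ converges almost surely to a constant for every rational $\mathbf z$. The derivative bounds and the Arzelà–Ascoli theorem give the rest. ■

Our first assumption excludes redundant features and separable data.

**(A1)** $\varphi(\mathbf u,0)\to\infty$ as $\|\mathbf u\|\to\infty$.

For labels $a,b,b',a'$, let $\mathbf D_t(a,b,b',a')$ be the change in $\mathbf G$ when the labels at $t-1,t,t+1$ change from $(a,b,a')$ to $(a,b',a')$. It is a bounded function of $(x_t,x_{t+1},y_t^*)$. Let $\mathbf D$ have the law of $\mathbf D_t$ when the four labels are chosen uniformly and independently of the data. Define

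$$Q_T(\boldsymbol\zeta)=\frac1{TK^4}\sum_{t=2}^{T-1}\sum_{a,b,b',a'}\sin^2\frac{\boldsymbol\zeta^{\mathsf T}\mathbf D_t(a,b,b',a')}2,\qquad Q(\boldsymbol\zeta)=\mathbb E\sin^2\frac{\boldsymbol\zeta^{\mathsf T}\mathbf D}2 .$$

**Lemma 3.** *For $\mathbf z$ in a compact set and all $\boldsymbol\zeta\in\mathbb R^{d+1}$,*

$$\big|\mathbb E_{P_{\mathbf z}}e^{i\boldsymbol\zeta^{\mathsf T}\mathbf G}\big|\le e^{-cTQ_T(\boldsymbol\zeta)}. \tag{4}$$

*Under (A1), almost surely, $Q_T\to Q$ locally uniformly, and $Q_T(\boldsymbol\zeta)\ge c\|\boldsymbol\zeta\|^2$ on a fixed neighborhood of zero for all large $T$. Moreover, $\nabla^2\varphi$ is positive definite everywhere.*

*Proof.* We use the conditioning device of Dobrushin and Tirozzi (1977). Fix a residue $j$ modulo 4. Condition on all labels outside the blocks $\{t-1,t,t+1\}$ with $2\le t\le T-1$ and $t\equiv j$. The blocks become independent, and each pattern in a block has probability at least $c$.

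A random variable $S$ that takes values $S_\alpha$ with probabilities $p_\alpha$ satisfies

$$|\mathbb Ee^{iS}|^2=1-2\sum_{\alpha,\alpha'}p_\alpha p_{\alpha'}\sin^2\frac{S_\alpha-S_{\alpha'}}2. \tag{5}$$

Apply this to each block, keeping only the pairs of patterns that differ in the middle label alone. Multiplying over the blocks gives a bound that does not depend on the conditioning. The geometric mean of the bounds for the four residues is (4).

The functions $Q_T$ are uniformly Lipschitz, so the ergodic theorem gives $Q_T\to Q$ locally uniformly. It also shows that the empirical second moments of the vectors $\mathbf D_t$ tend to $\mathbb E\mathbf D\mathbf D^{\mathsf T}$. The quadratic lower bound follows if this matrix is positive definite.

Suppose that $\boldsymbol\zeta^{\mathsf T}\mathbf D=0$ almost surely, where $\boldsymbol\zeta=(\boldsymbol\omega,\theta)\ne0$ and, without loss of generality, $\theta\ge0$. Pass from $\boldsymbol y^*$ to any $\boldsymbol y$ one position at a time. Only positions $1$ and $T$ can change $\boldsymbol\zeta^{\mathsf T}\mathbf G$, so

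$$\theta L(\boldsymbol y)-\boldsymbol\omega^{\mathsf T}\Delta\mathbf F(\boldsymbol y)\le C\quad\text{for all }\boldsymbol y\text{ and }T.$$

Since $L$ attains the value $T$, we must have $\boldsymbol\omega\ne0$. But then $\varphi(\beta\boldsymbol\omega,0)\le\log K$ for all $\beta>0$, contrary to (A1).

Finally, expanding (4) at $\boldsymbol\zeta=0$ shows that the eigenvalues of $\nabla^2\Phi_T(\mathbf z)$ are at least $cT$. ■

Thus $\varphi(\cdot,0)$ has a unique minimizer $\mathbf u^*$. For large $T$ the estimator $\widehat{\mathbf u}_T$ exists and is unique, and $\widehat{\mathbf u}_T\to\mathbf u^*$. Put $\mathbf z^*=(\mathbf u^*,0)$ and $\widehat{\mathbf z}_T=(\widehat{\mathbf u}_T,0)$, and write

$$H=\varphi(\mathbf z^*),\qquad\nabla\varphi(\mathbf z^*)=(\mathbf 0,\bar L),\qquad\nabla^2\varphi(\mathbf z^*)=\begin{pmatrix}\mathbf I&\mathbf J\\ \mathbf J^{\mathsf T}&\varphi_{\theta\theta}\end{pmatrix}.$$

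Both $H$ and $\bar L$ are positive, because under $P_{\mathbf z^*}$ each label is wrong with conditional probability at least $c$. The matrix $\mathbf I$ is the Fisher information of the CRF per token. We also set

$$\mathbf h=\mathbf I^{-1}\mathbf J,\qquad\nu=\varphi_{\theta\theta}-\mathbf J^{\mathsf T}\mathbf h>0,\qquad\sigma^2=\mathbf u^{*\mathsf T}\mathbf I\mathbf u^*.$$

The second assumption is the usual non-lattice condition.

**(A2)** There is no $\xi\neq0$ such that $\xi\,\mathbf z^{*\mathsf T}\mathbf D\in2\pi\mathbb Z$ almost surely.

It implies $\mathbf u^*\ne0$ and $\sigma>0$. Since the support of $\mathbf D$ spans $\mathbb R^{d+1}$, the vectors $\mathbf u^*$ that it excludes lie on countably many lines.

We now fix a realization of the data for which the conclusions of Lemmas 2 and 3 hold. The proofs of the next two lemmas and of Theorem 2 are deterministic, so the parameters in them, including $k$, may depend on the data.

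**Lemma 4.** *Assume (A1) and (A2). Let $\mathbf z_T\to\mathbf z^*$ and $\mu_T=\mathbf z_T^{\mathsf T}\nabla\Phi_T(\mathbf z_T)$. For all real sequences $s_T$,*

$$\sum_{\boldsymbol y}\big(\mathbf z_T^{\mathsf T}\mathbf G(\boldsymbol y)-s_T\big)_+\le(1+o(1))\frac{e^{\Phi_T(\mathbf z_T)-s_T}}{\sqrt{2\pi\sigma^2T}}, \tag{6}$$

*with equality if $s_T-\mu_T=O(1)$. If $\mu_T=O(1)$, then also*

$$\big|\{\boldsymbol y:\mathbf z_T^{\mathsf T}\mathbf G(\boldsymbol y)\ge0\}\big|=(1+o(1))\frac{e^{\Phi_T(\mathbf z_T)}}{\sqrt{2\pi\sigma^2T}}. \tag{7}$$

*Proof.* Let $\chi_T$ be the characteristic function of $\mathbf z_T^{\mathsf T}\mathbf G-\mu_T$ under $P_{\mathbf z_T}$. The function $s\mapsto s_+e^{-s}$ has the integrable Fourier transform $(1+i\xi)^{-2}$. Therefore the left side of (6) equals

$$\frac{e^{\Phi_T(\mathbf z_T)-s_T}}{2\pi}\int\frac{\chi_T(\xi)\,e^{i\xi(\mu_T-s_T)}}{(1+i\xi)^2}\,d\xi . \tag{8}$$

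Put $q_T(\xi)=Q_T(\xi\mathbf z_T)$. By Lemma 3, $|\chi_T|\le e^{-cTq_T}$, and there is $r>0$ such that $q_T(\xi)\ge c\xi^2$ for $|\xi|\le r$ and large $T$. Fix $X>r$ and split the integral into three ranges.

*The range $|\xi|\le r$.* By Lemma 2, for each real $a$,

$$\Phi_T\big((1+a/\sqrt T)\mathbf z_T\big)-\Phi_T(\mathbf z_T)-a\mu_T/\sqrt T\to a^2\sigma^2/2 .$$

The moment generating functions thus converge to a Gaussian one, and $\chi_T(\xi/\sqrt T)\to e^{-\sigma^2\xi^2/2}$. By dominated convergence, the modulus of the integrand has integral $(1+o(1))\sqrt{2\pi/(\sigma^2T)}$ over this range. If $s_T-\mu_T=O(1)$, so does the integrand itself.

*The range $r\le|\xi|\le X$.* By (A2), $Q(\xi\mathbf z^*)$ is bounded away from zero here. The contribution is exponentially small.

*The range $|\xi|>X$.* The function $\sqrt{q_T}$ is even. It is also subadditive, by Minkowski's inequality and $|\sin(a+b)|\le|\sin a|+|\sin b|$. Let $\xi_0$ minimize $q_T$ on a closed interval of length $r$. On that interval,

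$$c(\xi-\xi_0)^2\le q_T(\xi-\xi_0)\le4q_T(\xi).$$

Hence the integral of $|\chi_T|$ over any such interval is at most $C/\sqrt T$. This range contributes $O(1/(X\sqrt T))$.

Letting $T\to\infty$ and then $X\to\infty$ proves both claims about (6).

For (7), let $W(s)$ be the left side of (6) with $s_T=s$. For every $\varepsilon>0$, the required count lies between $(W(0)-W(\varepsilon))/\varepsilon$ and $(W(-\varepsilon)-W(0))/\varepsilon$. Apply the equality case of (6) and let $\varepsilon\to0$. ■

Since $\widehat{\mathbf z}_T^{\mathsf T}\nabla\Phi_T(\widehat{\mathbf z}_T)=0$, the rank of the true labeling under the fitted CRF is

$$R_T:=R(\widehat{\mathbf u}_T)=(1+o(1))\frac{e^{\Phi_T(\widehat{\mathbf z}_T)}}{\sqrt{2\pi\sigma^2T}}=e^{HT+o(T)}. \tag{9}$$

In particular $R_T=o(|\mathscr Y|)$, because $\Phi_T(\widehat{\mathbf z}_T)\le\Phi_T(\mathbf 0)=\log|\mathscr Y|$.

We also need a rougher bound that is valid for all $\mathbf w$. Let $\eta(\mathbf z)=\varphi(\mathbf z)-\mathbf z^{\mathsf T}\nabla\varphi(\mathbf z)$. This is the entropy rate of $P_{\mathbf z}$, so $\eta\ge0$.

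**Lemma 5.** *Fix $\mathbf z$. If $0<\kappa_T\le k$ and $\limsup T^{-1}\log\kappa_T<\eta(\mathbf z)$, then, uniformly in $\mathbf w$,*

$$A_k(\mathbf w)\ge\kappa_TT\Big[(\mathbf w,1)^{\mathsf T}\nabla\varphi(\mathbf z)-o(1)\|(\mathbf w,1)\|\Big].$$

*Proof.* By Chebyshev's inequality, the structures with $\|\mathbf G-\nabla\Phi_T(\mathbf z)\|\le C\sqrt T$ have total $P_{\mathbf z}$-probability at least $1/2$. Each has probability $e^{-T\eta(\mathbf z)+o(T)}$, so for large $T$ there are at least $\kappa_T$ of them. All of them satisfy $\mathbf G=T\nabla\varphi(\mathbf z)+o(T)$. If $v$ is a lower bound for $V_{\mathbf w}$ on these structures, then $M(\mathbf w,\tau)\ge\kappa_T\tau+\kappa_T(v-\tau)_+\ge\kappa_Tv$ for all $\tau\ge0$. ■

**4.3. The threshold.** We can now prove the main result. It does not assume that the CRF is a correct model of the data.

**Theorem 2.** *Assume (A1) and (A2). Let $k=k_T$ satisfy $\liminf T^{-1}\log k\ge H$, and put*

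$$\delta_T=\max\{0,\ \log(eR_T/k)\}.$$

*Almost surely, for every sequence of $k$-best estimators there are scalars $\theta_T>0$ such that*

$$\theta_T\widehat{\mathbf w}_T=\widehat{\mathbf u}_T-\sqrt{\frac{2\delta_T}{\nu T}}\;\mathbf h+o\left(\sqrt{\frac{1+\delta_T}T}\right). \tag{10}$$

*If $\liminf k/R_T>e$, one can take $\theta_T\sim1/(\bar LT)$, and for all large $T$ the $k$-best estimators are exactly the AS estimators.*

*Proof.* We omit the index $T$ where possible. Let $\delta=\log(eR_T/k)$, which may be negative. By (9), $\delta\le o(T)$. It suffices to prove the claims along subsequences, so we assume that $\delta$ has a limit in $[-\infty,\infty]$.

Put $\Lambda=\partial_\theta\Phi_T(\widehat{\mathbf z})\sim\bar LT$ and $\Gamma(\mathbf z)=\Phi_T(\mathbf z)-\Phi_T(\widehat{\mathbf z})$. For $\mathbf z=(\mathbf u,\theta)\to\mathbf z^*$, Taylor's formula and Lemma 2 give

$$\Gamma(\mathbf z)=\theta\Lambda+(1+o(1))\frac T2\big(\nu\theta^2+\mathbf g^{\mathsf T}\mathbf I\mathbf g\big),\qquad\mathbf g=\mathbf u-\widehat{\mathbf u}+\theta\mathbf h. \tag{11}$$

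If $\mathbf z=\theta(\mathbf w,1)\to\mathbf z^*$ with $\theta>0$, and $s=\theta\tau$, then (6) and (9) give

$$M(\mathbf w,\tau)\le\frac1\theta\Big[ks+R_Te^{\Gamma(\mathbf z)-s+o(1)}\Big], \tag{12}$$

with equality when $s=\mathbf z^{\mathsf T}\nabla\Phi_T(\mathbf z)$.

*Step 1: upper bounds on $\widehat M=A_k(\widehat{\mathbf w})$.* We compare $\widehat{\mathbf w}$ with two vectors of norm $O(T)$. Their regularization terms are absorbed in the error terms, because $k$ and $R_T$ are exponentially large.

First take $\mathbf z=(\widehat{\mathbf u},1/\Lambda)$ and $s=0$. Then $\Gamma(\mathbf z)\to1$, so

$$\widehat M\le(1+o(1))\,eR_T\Lambda. \tag{13}$$

Next suppose that $\delta$ is bounded below. Let $\theta_0\to0$ with $\liminf\theta_0\sqrt T>0$. Take $\mathbf z=(\widehat{\mathbf u}-\theta_0\mathbf h,\theta_0)$ and $s=\delta-1+\Gamma(\mathbf z)$. This $s$ is eventually positive, since $\Gamma(\mathbf z)\ge\theta_0\Lambda\to\infty$. It satisfies $R_Te^{\Gamma(\mathbf z)-s}=k$, so (11) and (12) give

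$$\frac{\widehat M}k-\Lambda\le\frac1{\theta_0}\Big[\delta+o(1)+(1+o(1))\frac{\nu T\theta_0^2}2\Big]. \tag{14}$$

Use (13) when $\delta<0$, and (14) with $\theta_0=\sqrt{(1+\delta)/T}$ when $\delta\ge0$. In both cases

$$\widehat M\le(1+o(1))\,\kappa\bar LT,\qquad\kappa=\min\{k,eR_T\}=e^{HT+o(T)}. \tag{15}$$

*Step 2: the direction of the minimizer.* Let $\mathbf v_T=(\widehat{\mathbf w},1)/\|(\widehat{\mathbf w},1)\|$, and let $\mathbf v$ be a limit point. Combine (15) with Lemma 5 and divide by $\kappa T\|(\widehat{\mathbf w},1)\|$. We obtain

$$\mathbf v^{\mathsf T}\nabla\varphi(\mathbf z)\le v_{d+1}\bar L=\mathbf v^{\mathsf T}\nabla\varphi(\mathbf z^*)\quad\text{whenever }\eta(\mathbf z)>H.$$

Take any $\mathbf q$ with $\mathbf q^{\mathsf T}\mathbf z^*<0$, and let $\mathbf z=\mathbf z^*+\varepsilon\nabla^2\varphi(\mathbf z^*)^{-1}\mathbf q$. Since $\eta(\mathbf z^*)=H$ and $\nabla\eta(\mathbf z)=-\nabla^2\varphi(\mathbf z)\mathbf z$,

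$$\eta(\mathbf z)=H-\varepsilon\,\mathbf q^{\mathsf T}\mathbf z^*+o(\varepsilon),\qquad\nabla\varphi(\mathbf z)=\nabla\varphi(\mathbf z^*)+\varepsilon\mathbf q+o(\varepsilon).$$

Letting $\varepsilon\downarrow0$ yields $\mathbf v^{\mathsf T}\mathbf q\le0$. This holds for all such $\mathbf q$, so $\mathbf v=\mathbf z^*/\|\mathbf z^*\|$. Hence $\mathbf v_T\to\mathbf v$. The last coordinate of $\mathbf v$ is zero, so $\|\widehat{\mathbf w}\|\to\infty$.

*Step 3: the choice of scale.* Let $\widehat\tau$ attain the minimum in (2) at $\widehat{\mathbf w}$. From $k\widehat\tau\le\widehat M$ and (15) we get $\widehat\tau=O(T)$, and therefore $\widehat\tau/\|(\widehat{\mathbf w},1)\|=o(T)$.

The continuous functions $\beta\mapsto\mathbf v_T^{\mathsf T}\nabla\Phi_T(\beta\mathbf v_T)/T$ converge to $\mathbf v^{\mathsf T}\nabla\varphi(\beta\mathbf v)$. The limit is strictly increasing and vanishes at $\beta=\|\mathbf z^*\|$. Thus there are $\beta_T\to\|\mathbf z^*\|$ with

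$$\mathbf v_T^{\mathsf T}\nabla\Phi_T(\beta_T\mathbf v_T)=\widehat\tau/\|(\widehat{\mathbf w},1)\|.$$

For the rest of the proof set $\theta=\beta_T/\|(\widehat{\mathbf w},1)\|$, $\mathbf z=\theta(\widehat{\mathbf w},1)$, $s=\theta\widehat\tau\ge0$ and $\Gamma=\Gamma(\mathbf z)$. Then $\mathbf z\to\mathbf z^*$ and $s=\mathbf z^{\mathsf T}\nabla\Phi_T(\mathbf z)$, so equality holds in (12). We have

$$\widehat M=\frac1\theta\Big[ks+R_Te^{\Gamma-s+o(1)}\Big],\qquad\theta\widehat{\mathbf w}=\widehat{\mathbf u}-\theta\mathbf h+\mathbf g. \tag{16}$$

Substitute $R_T=ke^{\delta-1}$, and use $e^a\ge1+a$ and (11). This gives

$$\frac{\widehat M}k-\Lambda\ge\frac1\theta\Big[\delta+o(1)+(1+o(1))\frac T2\big(\nu\theta^2+\mathbf g^{\mathsf T}\mathbf I\mathbf g\big)\Big]. \tag{17}$$

*Step 4: comparison of the bounds.* There are three cases.

Suppose first that $\lim\delta\in(0,\infty]$. Take $\theta_0=\sqrt{2\delta/(\nu T)}$ in (14), and write $\theta=r\theta_0$. Comparing with (17) gives

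$$\frac1r+r+\frac{T\,\mathbf g^{\mathsf T}\mathbf I\mathbf g}{2r\delta}\le2+o(1).$$

Hence $r\to1$ and $\mathbf g=o(\sqrt{\delta/T})$, which proves (10).

Suppose next that $\delta\to0$. Taking $\theta_0=\varepsilon/\sqrt T$ in (14), with $\varepsilon$ arbitrarily small, shows that $\widehat M/k-\Lambda\le o(\sqrt T)$. Then (17) gives

$$T\big(\nu\theta^2+\mathbf g^{\mathsf T}\mathbf I\mathbf g\big)\le o(1)+o(1)\,\theta\sqrt T.$$

Both $\theta$ and $\mathbf g$ are therefore $o(T^{-1/2})$, which again proves (10).

Finally, suppose that $\delta\le-\gamma$ for some $\gamma>0$, that is, $k\ge e^{1+\gamma}R_T$. By (16), $\widehat M\ge(1-o(1))R_T\,j(\Gamma)/\theta$, where

$$j(\Gamma)=\min_{s\ge0}\big(e^{1+\gamma}s+e^{\Gamma-s}\big)=\begin{cases}e^\Gamma,&\Gamma\le1+\gamma,\\ e^{1+\gamma}(\Gamma-\gamma),&\Gamma\ge1+\gamma.\end{cases}$$

Together with (13) and $0<\theta\Lambda\le\Gamma$, this implies

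$$j(\Gamma)\le(1+o(1))\,e\,\theta\Lambda\le(1+o(1))\,e\,\Gamma.$$

The ratio $j(\Gamma)/(e\Gamma)$ strictly decreases on $(0,1]$, equals one at $\Gamma=1$, and strictly increases afterwards. Hence $\Gamma\to1$ and $\theta\Lambda\to1$. Now (11) gives $\mathbf g=o(T^{-1/2})$, and (10) follows with $\theta\sim1/(\bar LT)$.

*Step 5: equality of the minimizers.* Let $\liminf k/R_T>e$. The last case of Step 4 applies to AS estimators, for which we may take $\widehat\tau=0$. By (7), an AS estimator has

$$(1+o(1))R_Te^{\Gamma}=(e+o(1))R_T<k$$

structures with $V_{\widehat{\mathbf w}}\ge0$. This holds for every sequence of AS estimators, so for large $T$ the count is below $k$ for all of them at once.

It follows that $A_k=A$ in a neighborhood of each AS estimator. By convexity, each AS estimator minimizes (1). The AS estimators thus form a non-empty, closed and relatively open subset of the convex set of $k$-best estimators, so the two sets coincide. ■

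Call the model *well specified* if, for some $\mathbf u^\circ$ and all $T$, the conditional law of $(y_1^*,\dots,y_T^*)$ given the inputs and the two boundary labels is the CRF with parameters $\mathbf u^\circ$.

**Corollary 1.** *Assume (A1) and (A2), and let $k\ge(e-o(1))R_T$, as is the case for the AS loss. Let $\widetilde{\mathbf u}_T$ be the non-negative multiple of $\widehat{\mathbf w}_T$ with the largest likelihood. Then, almost surely,*

$$\widetilde{\mathbf u}_T=\widehat{\mathbf u}_T+o(T^{-1/2}).$$

*If the model is well specified, then $\mathbf u^*=\mathbf u^\circ$, and $\sqrt T(\widetilde{\mathbf u}_T-\mathbf u^*)$ converges in distribution to $\mathcal N(\mathbf 0,\mathbf I^{-1})$.*

*Proof.* By (10) and (11),

$$\Phi_T(\widetilde{\mathbf u}_T,0)\le\Phi_T(\theta_T\widehat{\mathbf w}_T,0)=\Phi_T(\widehat{\mathbf z}_T)+o(1).$$

Convexity and (11) give the first claim.

For the second, let $\mathbf S_T=-\nabla_{\mathbf u}\Phi_T(\mathbf u^\circ,0)$ be the score. Given the inputs and the boundary labels, the logarithm of the moment generating function of $\mathbf S_T/\sqrt T$ at $\mathbf a$ is

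$$\Phi_T(\mathbf u^\circ+\mathbf a/\sqrt T,0)-\Phi_T(\mathbf u^\circ,0)+\mathbf a^{\mathsf T}\mathbf S_T/\sqrt T.$$

The labels $y_1^*,\dots,y_T^*$ cancel in this expression. By Lemma 2, it is bounded and tends to $\mathbf a^{\mathsf T}\nabla_{\mathbf u}^2\varphi(\mathbf u^\circ,0)\mathbf a/2$. So $\mathbf S_T/\sqrt T$ is asymptotically normal with covariance $\nabla_{\mathbf u}^2\varphi(\mathbf u^\circ,0)$.

In particular $\nabla_{\mathbf u}\varphi(\mathbf u^\circ,0)=0$, and so $\mathbf u^\circ=\mathbf u^*$. The likelihood equation gives $\widehat{\mathbf u}_T-\mathbf u^*=(\mathbf I+o(1))^{-1}\mathbf S_T/T$, which completes the proof. ■

The limiting covariance is the Cramér–Rao bound. The rescaling does not change any prediction and is needed only to read off probabilities.

**4.4. Fewer structures.** For $\theta\ge0$, let $\mathbf u_\theta$ minimize the limiting softmax-margin loss $\varphi(\cdot,\theta)$, and put $\psi(\theta)=\varphi(\mathbf u_\theta,\theta)$. By (A1) and Lemma 3 the minimizer exists and is unique. The implicit function theorem gives $\psi''>0$. Consequently

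$$H(\theta)=\psi(\theta)-\theta\psi'(\theta)=\eta(\mathbf u_\theta,\theta)$$

strictly decreases from $H(0)=H$ to a limit $H_\infty\ge0$.

**Theorem 3.** *Assume (A1), and let $T^{-1}\log k\to\rho<H$. Almost surely, every sequence of $k$-best estimators is bounded, and the following hold.*

*(i) If $\rho>H_\infty$, then $\widehat{\mathbf w}_T\to\mathbf u_\theta/\theta$, where $\theta$ is the unique solution of $H(\theta)=\rho$.*

*(ii) If $\rho\le H_\infty$, every limit point minimizes the limiting max-margin loss $\lim_TA_1(\mathbf w)/T$.*

*For deterministic $k$, the same holds for the minimizers of the expectation of (1).*

*Proof.* We first show that

$$\frac{A_k(\mathbf w)}{kT}\to r_\rho(\mathbf w):=\inf_{\theta>0}\frac{a(\theta)-\rho}\theta,\qquad a(\theta)=\varphi(\theta\mathbf w,\theta). \tag{18}$$

The upper bound is the one behind the entropic value-at-risk (Ahmadi-Javid, 2012). In (2) take $\tau=(\Phi_T(\theta\mathbf w,\theta)-\log k)/\theta$, which is eventually positive because $a(\theta)\ge H>\rho$. The inequality $v_+\le e^{\theta v}/\theta$ gives $A_k(\mathbf w)\le k(\tau+1/\theta)$, as required.

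For the lower bound, Lemma 5 gives $\liminf A_k(\mathbf w)/(kT)\ge a'(\theta)$ whenever $a(\theta)-\theta a'(\theta)>\rho$. The function $a(\theta)-\theta a'(\theta)$ is non-negative and strictly decreases from $\log K>\rho$.

If it reaches $\rho$ at some $\theta_1$, let $\theta\uparrow\theta_1$ and note that $a'(\theta_1)=(a(\theta_1)-\rho)/\theta_1\ge r_\rho(\mathbf w)$. Otherwise let $\theta\to\infty$. Since $a(\theta)/\theta$ is non-increasing,

$$\lim_{\theta\to\infty}a'(\theta)=\lim_{\theta\to\infty}a(\theta)/\theta=r_0(\mathbf w)\ge r_\rho(\mathbf w).$$

This proves (18). Taking $k=1$ identifies $r_0$ as the limiting max-margin loss.

The function $\varphi(\mathbf u,0)-\rho$ is convex and positive, and it tends to infinity. It is therefore at least $c\|\mathbf u\|$, which gives $r_\rho(\mathbf w)\ge c\|\mathbf w\|$. The objectives (1), divided by $kT$, are convex and converge pointwise to $r_\rho$, hence locally uniformly. So their minimizers are bounded, and all limit points minimize $r_\rho$. By bounded convergence, the same is true for the expected objectives.

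Let $\mathbf w$ minimize $r_\rho$, and let $\theta_j$ approach the infimum in (18). Then $\theta_j$ is also a minimizing sequence for $(\psi(\theta)-\rho)/\theta$, whose derivative is $(\rho-H(\theta))/\theta^2$.

In case (i), $\theta_j$ must tend to the solution $\theta$ of $H(\theta)=\rho$. Then $\varphi(\theta\mathbf w,\theta)=\psi(\theta)$, and so $\theta\mathbf w=\mathbf u_\theta$. In case (ii), $\theta_j\to\infty$. Then $r_0(\mathbf w)=r_\rho(\mathbf w)=\min r_\rho\le\min r_0$. ■

In particular, every $k$ that is polynomial in $T$ leads to the same limiting problem as $k=1$.

**4.5. Many separate examples.** Mančev and Todorović (2014) average the loss over separate examples. With infinitely many examples of length $T$, this gives the expectation of (1). Theorem 3 covers this objective when $\rho<H$. For the AS loss we have the following result.

**Corollary 2.** *Let the pairs $(x_t,y_t^*)$ be i.i.d., and let $\boldsymbol f=\boldsymbol f(y_t,x_t)$ ignore the previous label. Assume that the model is well specified and that (A1) and (A2) hold. If $\mathbf w_T$ minimizes $\frac\lambda2\|\mathbf w\|^2+\mathbb EA(\mathbf w)$, then for some $\theta_T>0$*

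$$\theta_T\mathbf w_T=\tfrac12\mathbf u^*+o(T^{-1/2}).$$

*Proof.* Replace every sum or count over structures by its expectation over the data. Then $\Phi_T$ becomes $T\bar\varphi$, where $\bar\varphi(\mathbf z)=\log\mathbb Ee^{\Phi_1(\mathbf z)}$. The distribution $P_{\mathbf z}$ becomes a product measure on the triples $(x_t,y_t^*,y_t)$, and the conclusion of Lemma 2 is immediate.

Under this measure, the law of $(x_t,y_t^*)$ has a density bounded below with respect to its original law. Conditioning on this pair and using (5) gives (4) with $Q$ in place of $Q_T$. So the conclusions of Lemma 3 hold for $\bar\varphi$. By Jensen's inequality $\bar\varphi\ge\varphi$, so $\bar\varphi(\cdot,0)$ satisfies (A1) and has a positive minimum. Also $\partial_\theta\bar\varphi>0$.

With $Z_x(\mathbf u)=\sum_be^{\mathbf u^{\mathsf T}\boldsymbol f(b,x)}$, we have

$$\bar\varphi(\mathbf u,0)=\log\mathbb E\frac{Z_x(\mathbf u)Z_x(\mathbf u^*-\mathbf u)}{Z_x(\mathbf u^*)}.$$

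This strictly convex function is symmetric about $\mathbf u^*/2$. That point is therefore its minimizer, as for the exponential loss in boosting (Friedman *et al.*, 2000), and it satisfies (A2).

Lemmas 4 and 5 and Steps 1–4 of Theorem 2 use only these properties. They apply with $k=K^T$, for which $\tau=0$ is optimal in (2), and with $\mathbf u^*/2$ in place of both $\widehat{\mathbf u}_T$ and $\mathbf u^*$. ■

If the inputs take finitely many values, it follows that for all sufficiently large $T$ the minimizer predicts a Bayes label at every input. For $T=1$ the same objective is the Weston–Watkins risk, whose minimizer need not have this property.

## 5. Implementation issues

The threshold is exponential in $T$, so $k$-best decoding cannot reach it in polynomial time. The solution beyond the threshold can nevertheless be approximated without listing any structures.

The last case of Step 4 shows that the optimal value of (1) for the AS loss is $(1+o(1))eR_T\Lambda$. By Step 1, this value is attained within a factor $1+o(1)$ at

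$$\mathbf w=\Lambda\,\widehat{\mathbf u}_T.$$

Here $\Lambda$ is the expected Hamming distance between the true labeling and a sample from the fitted CRF. Thus training a CRF and making one more forward–backward pass gives an asymptotically optimal solution of a program with $K^T-1$ slack variables.

The threshold can be estimated from (9), with $\sigma^2T$ replaced by the variance of the total score $\widehat{\mathbf u}_T^{\mathsf T}\mathbf F$ under the fitted CRF.

## 6. An exact example

We now show that neither the exponent $H$ nor the constant $e$ can be lowered, even for two labels and a correct model.

Let the tokens be i.i.d., with labels $\pm1$ and $\boldsymbol f(b,x)=bx/2$. Let $x=\pm(s,t)$, where the sign is fair and $(s,t)$ is uniform on $(0,1)\times(-1,2)$. Write $p(v)=1/(1+e^{-v})$, and give the label $+1$ probability $p(\mathbf u^{*\mathsf T}x)$, where $\mathbf u^*=(1,0)$. Then

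$$\varphi(\mathbf u,\theta)=\mathbb E\log\big(1+e^{\theta-y\mathbf u^{\mathsf T}x}\big),\qquad r_0(\mathbf w)=\mathbb E\big(1-y\mathbf w^{\mathsf T}x\big)_+ ,$$

and (A1) and (A2) hold.

**Theorem 4.** *In this example the following hold almost surely, for every sequence $k=k_T$.*

*(i) The classification error of $\widehat{\mathbf w}_T$ tends to the Bayes error if and only if $\liminf T^{-1}\log k\ge H$.*

*(ii) The angle between $\widehat{\mathbf w}_T$ and $\widehat{\mathbf u}_T$ is $o(T^{-1/2})$ if and only if $\liminf k/R_T\ge e$.*

*Proof.* Suppose that a bounded function $g(s)$ has the sign of $s_0-s$ almost everywhere, for some $s_0\in[0,1]$. Then

$$\mathbb E\big[g(s)\,(s,t)\big]\ne\mathbf 0. \tag{19}$$

Indeed, since $\mathbb Et=1/2$, equality would give $\mathbb E[g(s)s]=\mathbb Eg(s)=0$. This contradicts $\mathbb E[g(s)(s_0-s)]>0$. We apply (19) three times.

First, for $\theta>0$, the vector $-\nabla_{\mathbf u}\varphi((a,0),\theta)$ has the form (19) with

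$$g(s)=p(s)p(\theta-as)-p(-s)p(\theta+as).$$

If $a\le0$, then $g>0$. If $a>0$, then $g$ has the sign of $s-l(as)$, where $l(v)=\log\big(p(\theta+v)/p(\theta-v)\big)$. We have $l(0)=0$ and $l''(v)=p'(\theta-v)-p'(\theta+v)>0$ for $v>0$. So $l(as)/s$ strictly increases, and (19) applies. Hence $\mathbf u_\theta$ is not a multiple of $\mathbf u^*$.

Second, $r_0$ is differentiable at $(a,0)$, and $-\nabla r_0(a,0)$ has the form (19) with

$$g(s)=p(s)\mathbf 1[as<1]-p(-s)\mathbf 1[as>-1].$$

This function is positive for $as<1$ and negative for $as>1$. Hence no multiple of $\mathbf u^*$ minimizes $r_0$.

Third, for every real $a$, the vector $a\mathbf I\mathbf u^*-\mathbf J$ has the form (19) with

$$g(s)=p'(s)\big(\tanh(s/2)+as\big).$$

Since $\tanh(s/2)/s$ strictly decreases, (19) applies again. Hence $\mathbf h$ is not a multiple of $\mathbf u^*$.

The sufficiency in (i) and (ii) follows from Theorem 2. For the necessity, suppose first that $T^{-1}\log k\to\rho<H$ along a subsequence. By Theorem 3, the estimators have a limit point that is not a multiple of $\mathbf u^*$. The density of $x$ is positive almost everywhere near the origin, so this limit has positive excess error. Both conclusions then fail.

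It remains to consider $\liminf T^{-1}\log k\ge H$ with $\liminf k/R_T<e$. Along a subsequence, $\delta_T$ is bounded away from zero. Since $\mathbf h$ is not parallel to $\mathbf u^*$, formula (10) makes the angle at least $c\sqrt{\delta_T/T}$ along that subsequence. ■

## 7. Conclusion

Summing the hinge losses inside a long example extracts all of its Fisher information: the resulting SVM is asymptotically the maximum likelihood CRF. The $k$-best loss does the same once $k$ reaches $e$ times the rank of the true labeling. For smaller $k$ it passes through the softmax-margin solutions to the max-margin ones, so these three training criteria arise as limits of a single piecewise linear loss.

The sharp results assume a fixed number of features, non-separable data and a fixed price per slack variable, and the constant $e$ also requires the non-lattice condition. Theorem 1 needs no assumption on the data but gives a coarser comparison. We have not treated the case in which the number of separate, unpooled examples grows together with their length.
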